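\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\TiVaR}{\mathrm{TiVaR}}
\newcommand{\EVaR}{\mathrm{EVaR}}

\title{On Tilted Losses and Value-at-Risk:\\ Optimal Bounds of Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tilted losses are smooth summaries of a loss distribution that can be used to bound its quantiles. Li, Beirami, Sanjabi, and Smith built the Tilted Value-at-Risk (TiVaR) from one tilted loss and proved that $\VaR\le\TiVaR\le\EVaR$. In this work, we determine the best upper bound on Value-at-Risk that $m$ tilted losses can certify. We show that, for every loss distribution, it is optimal to merge the $m$ tilts into one, using the tilted loss and its first $m-1$ derivatives at a single point. This gives a decreasing sequence of bounds $\TiVaR^{(m)}$ between VaR and TiVaR. We then find their accuracy. Relative to the VaR whose tail level is smaller by $\delta$, the worst-case factor is $1+\Theta(\delta^{-1/m}\log(1/\delta)/m)$, uniformly in $m$. We obtain the sharp leading constant both for fixed $m$ and for $m\gg\log(1/\delta)$. In particular, $(2+o(1))\varepsilon^{-1}\log(1/\delta)$ tilts are necessary and sufficient for a factor $1+\varepsilon$. Finally, we compute the exact worst-case factor with which solutions of tilted empirical risk minimization approximate minimizers of VaR.
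\end{abstract}

\section{Introduction}

A model $\theta$ is often judged by a quantile of its loss $f(X;\theta)$, rather than by the mean. Quantiles are non-smooth, so they are commonly replaced by smooth upper bounds. \citet{li} derive such a bound from the tilted loss $\frac1t\log\E e^{tf(X;\theta)}$, whose empirical version is the objective of tilted empirical risk minimization (TERM).

Subtract from the loss its smallest possible value, and call the result $Y\ge0$. Write
\[
R(t)=\frac1t\log\E e^{tY},\qquad R(0)=\E Y,\qquad
\VaR_\alpha=\min\{\gamma\ge0:P(Y>\gamma)\le\alpha\}.
\]
The main result of \citet[Theorem 6]{li} on these risks is
\begin{equation}\label{eq:source}
\VaR_\alpha\le
\TiVaR_\alpha:=\inf_{t\in\R}\frac1t\log\Big[\frac{e^{tR(t)}-(1-\alpha)}{\alpha}\Big]_+
\le\EVaR_\alpha:=\inf_{t>0}\Big\{R(t)-\frac{\log\alpha}{t}\Big\}.
\end{equation}
They also propose TERM solutions as approximate minimizers of tail probabilities, and leave the tightness of this approximation open (their Appendix B).

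Inequality \eqref{eq:source} uses one tilt at a time, and it does not say how far TiVaR can be from VaR. In this paper, we replace it by the optimal bound from any given number of tilts, together with a matching reverse inequality.

\subsection{Perspectives on Quantile Bounds}

\paragraph{Risk measures.}
Conditional Value-at-Risk (CVaR) \citep{ru} and Entropic Value-at-Risk (EVaR) \citep{aj} are convex upper bounds on VaR. CVaR is the tightest bound obtainable from convex majorants of an indicator \citep{ns}. Negative tilts give bounded, non-convex majorants, which is why TiVaR can be smaller than CVaR.

\paragraph{Moment problems.}
For a \emph{fixed} Chebyshev system of moments, the sharp tail bounds are the Chebyshev--Markov--Krein inequalities \citep{ks,pq}. Our question is which system of exponential moments to choose, and how accurate the best choice is.

\paragraph{Approximation theory.}
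\citet{ey} found the exact asymptotic error of polynomial approximation to a step function on two bounded intervals. The problem that arises here is one-sided, lives on a half-line, and has free real exponents that may depend on the distribution.

\subsection{Motivating Examples}

\textit{(a) Outliers.} Let $Y=1$ with probability $1-\beta$ and $Y=M$ otherwise, where $0<\beta<\alpha$. Then $\VaR_\alpha=1$, while CVaR and EVaR diverge as $M\to\infty$. TiVaR stays bounded, but Theorem~\ref{thm:path} shows that its worst-case factor is at least $1/\alpha$, however small $\beta$ is. At the $95\%$ quantile this is a factor of $20$. The bounds introduced below converge to $1$ uniformly in $M$.

\textit{(b) Merging two tilts.} The tilts $\pm s$ determine $\E\cosh(s(Y-y_0))$, and hence a Cantelli-type tail bound. Since $\sinh(su)=\frac u2\int_{-s}^se^{\tau u}d\tau$, that bound is an average of bounds that use only $R(\tau)$ and $R'(\tau)$. One of these is at least as good. We will see that the same conclusion holds for every bound built from any number of tilts.

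\subsection{Contributions}

We define $\TiVaR^{(m)}$ from $R(t),R'(t),\dots,R^{(m-1)}(t)$ at a single optimized tilt. We prove that on every distribution it is at least as tight as any valid bound computed from $m$ tilted losses, even if the tilts are chosen adaptively (Theorem~\ref{thm:merge}).

Our main result (Theorem~\ref{thm:main}) strengthens \eqref{eq:source} to
\[
\VaR_\alpha\le\TiVaR^{(m)}_\alpha\le
\min\Big\{\TiVaR_\alpha,\ \Big(1+C\,\frac{\delta^{-1/m}\log(1/\delta)}{m}\Big)\VaR_{\alpha-\delta}\Big\}.
\]
It also shows that this factor has the optimal order for all $m$, and gives its leading constant in the two extreme regimes.

Finally, we settle the worst-case tightness of TERM solutions as minimizers of VaR (Theorem~\ref{thm:path}).

\paragraph{Outline.}
Section~\ref{sec:prop} defines the new bounds and states their optimality. Section~\ref{sec:var} compares them with VaR, and Section~\ref{sec:term} treats TERM solutions. Related work and conclusions are in Sections~\ref{sec:related} and~\ref{sec:conc}. Longer proofs are in the appendix.

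\section{Higher-Order TiVaR: Properties and Interpretations}\label{sec:prop}

\subsection{Assumptions and Notation}

Throughout, $\alpha\in(0,1)$, and the law $P$ of $Y$ is an arbitrary probability measure on $[0,\infty)$. This includes empirical distributions.

For a finite multiset $T$ of real numbers, let $\cV(T)$ be the span of the functions $y^ke^{ty}$ with $t\in T$ and $k$ smaller than the multiplicity of $t$. Let
\[
\cE(T):=\{\varphi:\varphi'\in\cV(T)\}=\cV(T\uplus\{0\}).
\]
We write $t^{[m]}$ for $m$ copies of $t$. We use the following classical consequence of Rolle's theorem \citep{ks}.
\begin{itemize}
\item[(Z)] A nonzero element of $\cV(T)$ has at most $|T|-1$ real zeros, counted with multiplicity. Hence $\cV(T)$ can interpolate arbitrary values at $|T|$ or fewer points.
\end{itemize}

If $\cE(T)\subset L^1(P)$, the \emph{tilted data of $P$ at $T$} are the expectations of the functions in $\cE(T)$. For distinct tilts, they are equivalent to the values $R(t)$, $t\in T$. A tilt of multiplicity $k$ contributes $R(t),\dots,R^{(k-1)}(t)$.

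\subsection{General Properties}

Call $\varphi$ a \emph{$\gamma$-majorant} if $\varphi\ge\one_{[\gamma,\infty)}$ on $[0,\infty)$.

\begin{definition}[TiVaR of order $m$]
For $\gamma>0$, let $U_T(\gamma)$ be the infimum of $\E\varphi(Y)$ over all $\gamma$-majorants $\varphi\in\cE(T)$. Define
\[
U_m(\gamma):=\inf_{t\in\R}U_{t^{[m]}}(\gamma),\qquad
\TiVaR^{(m)}_\alpha:=\inf\{\gamma>0:U_m(\gamma)\le\alpha\}.
\]
\end{definition}

The function $U_m$ is non-increasing, and $\TiVaR^{(m)}_\alpha$ is positively homogeneous in $Y$. As for TiVaR, there is only one tilt to search over. For a fixed tilt, the inner problem is a semi-infinite linear program in $m+1$ variables.

\begin{lemma}[Ordering]\label{lem:order}
For all $m\ge1$,
\[
\VaR_\alpha\le\TiVaR^{(m+1)}_\alpha\le\TiVaR^{(m)}_\alpha\le\TiVaR_\alpha .
\]
Moreover, $U_1(\gamma)=\inf_{t\in\R}b_t(\gamma)$, where $b_t(\gamma):=(e^{tR(t)}-1)/(e^{t\gamma}-1)$ and $b_0(\gamma):=R(0)/\gamma$.
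\end{lemma}

\begin{proof}
The first two inequalities follow from $P(Y\ge\gamma)\le U_{m+1}(\gamma)\le U_m(\gamma)$. Let $e_t(y)=\int_0^ye^{tu}du$. The majorant $e_t/e_t(\gamma)$ has mean $b_t(\gamma)$, so $U_1\le\inf_tb_t$. The expression minimized in $\TiVaR_\alpha$ is the solution $\gamma$ of $b_t(\gamma)=\alpha$, which gives the third inequality.

Conversely, suppose a majorant $c_0+c_1e_t$ has mean less than $1$. Then $c_1>0$, $0\le c_0<1$, and $c_1\ge(1-c_0)/e_t(\gamma)$. Its mean is at least $c_0+(1-c_0)b_t$. This forces $b_t<1$, so the mean is at least $b_t$. Since $\lim_{t\to-\infty}b_t\le1$, the formula follows.
\end{proof}

Thus $U_1$ is exactly the Chernoff-type bound of \citet[Theorem 5]{li}. The majorant proportional to $\int_0^yu^{m-1}e^{tu}du$ extends that bound in closed form: for $t<0$,
\begin{equation}\label{eq:gamma}
P(Y\ge\gamma)\le U_m(\gamma)\le
\frac{1-\sum_{k<m}(-t)^k\,\E[Y^ke^{tY}]/k!}{1-e^{t\gamma}\sum_{k<m}(-t\gamma)^k/k!}.
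\end{equation}
This is the kernel of the Post--Widder inversion formula \citep{widder}.

\subsection{Interpretation: One Repeated Tilt Is Optimal}

Restricting attention to one repeated tilt loses nothing.

\begin{theorem}[Optimality on every distribution]\label{thm:merge}
Let $T$ be any multiset of $m$ real tilts. For every $P$ and every $\gamma>0$,
\begin{equation}\label{eq:merge}
\inf_{\min T\le\tau\le\max T}U_{\tau^{[m]}}(\gamma)\le U_T(\gamma).
\end{equation}
If $\cE(T)\subset L^1(P)$, then also
\begin{equation}\label{eq:info}
\sup\{\VaR_\alpha(Q):Q\text{ has the same tilted data at $T$ as }P\}\ge\TiVaR^{(m)}_\alpha(P).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:merge}. It shows that a majorant with distinct exponents can be improved by moving its two extreme exponents toward each other.

To interpret \eqref{eq:info}, consider a deterministic procedure that reads finite tilted data at $m$ adaptively chosen tilts and always returns an upper bound on $\VaR_\alpha$. It runs identically on $P$ and on each $Q$ in \eqref{eq:info}. Its output on $P$ is therefore at least $\TiVaR^{(m)}_\alpha(P)$.

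\section{Higher-Order TiVaR and Value-at-Risk}\label{sec:var}

VaR can jump under an arbitrarily small change of the distribution, so a reverse inequality needs some slack in the level. For $0<\beta<\alpha$, let
\[
K_m(\alpha,\beta):=\sup\{\TiVaR^{(m)}_\alpha(P):P(Y>1)\le\beta\}.
\]
By homogeneity, this is the smallest constant for which every $P$ satisfies
\begin{equation}\label{eq:two}
\VaR_\alpha\le\TiVaR^{(m)}_\alpha\le K_m(\alpha,\beta)\,\VaR_\beta .
\end{equation}

\begin{theorem}[Sharp accuracy]\label{thm:main}
Let $0<\delta\le\alpha/2$ and $K_m=K_m(\alpha,\alpha-\delta)$.
\begin{enumerate}
\item[(i)] There are an absolute constant $C$ and constants $c_\alpha,\delta_\alpha>0$ such that, for all $m\ge1$,
\[
c_\alpha\,\frac{\delta^{-1/m}\log(1/\delta)}{m}\le K_m-1\le C\,\frac{\delta^{-1/m}\log(1/\delta)}{m},
\]
where the lower bound requires $\delta\le\delta_\alpha$.
\item[(ii)] If $\alpha$ is fixed, $\delta\to0$, and $m/\log(1/\delta)\to\infty$, then
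\[
K_m=1+(2+o(1))\,\frac{\log(1/\delta)}{m}.
\]
\item[(iii)] If $\alpha$ and $m$ are fixed and $\delta\to0$, then
\[
K_m=(A_m+o(1))\,\delta^{-1/m}\log(1/\delta),\qquad
A_m:=\Big(\frac{1-\alpha}{4^{m-1}\,m!}\Big)^{1/m}.
\]
\end{enumerate}
All lower bounds hold already for distributions with bounded support.
\end{theorem}

The proof is in Appendix~\ref{app:rate}. Part (iii) shows that a single derivative already reduces the factor from order $\delta^{-1}\log(1/\delta)$ to order $\delta^{-1/2}\log(1/\delta)$. The closed form \eqref{eq:gamma} attains the optimal order when $m=O(\log(1/\delta))$. For larger $m$ we use oscillating majorants.

By Theorem~\ref{thm:merge}, the lower bounds apply to every way of using $m$ tilts. Since $K_m$ is non-increasing in $m$, part (ii) has the following consequence.

\begin{corollary}[Number of tilts]
Fix $\alpha$. Consider the least $m$ such that every $P$ has a multiset of $m$ tilts whose data certify $\VaR_\alpha\le(1+\varepsilon)\VaR_{\alpha-\delta}(P)$, up to an arbitrarily small additive error. As $\varepsilon,\delta\to0$ at any relative speed, this number is $(2+o(1))\,\varepsilon^{-1}\log(1/\delta)$.
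\end{corollary}

\section{TERM Solutions and Value-at-Risk}\label{sec:term}

Let $P_\theta$ be the law of $f(X;\theta)-\inf_{x,\theta'}f(x;\theta')$. Let $\breve\theta(t)$ minimize the corresponding tilted loss $R(t;\theta)$; we assume that minimizers exist. By \eqref{eq:two}, any minimizer $\hat\theta$ of $\TiVaR^{(m)}_\alpha(P_\theta)$ satisfies
\[
\VaR_\alpha(P_{\hat\theta})\le K_m(\alpha,\beta)\inf_\theta\VaR_\beta(P_\theta).
\]
One might hope that the best point on the path $t\mapsto\breve\theta(t)$ beats the factor $K_1$. In the worst case it does not.

\begin{theorem}[Exact factor for TiVaR and TERM]\label{thm:path}
For $0<\beta<\alpha<1$, let
\[
\kappa:=\min_{0<s<\log\frac{1-\beta}{1-\alpha}}\ \frac1s\log\frac{\alpha}{(1-\beta)e^{-s}-(1-\alpha)}.
\]
Then $K_1(\alpha,\beta)=\kappa\ge1/\alpha$, every $P$ satisfies $\TiVaR_\alpha\le\kappa\VaR_\beta$, and
\[
\inf_{t\in\R}\VaR_\alpha(P_{\breve\theta(t)})\le\kappa\inf_\theta\VaR_\beta(P_\theta).
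\]
The constant $\kappa$ is optimal in both inequalities, even for finite datasets with losses affine in $\theta\in[0,1]$.
\end{theorem}

The proof is in Appendix~\ref{app:path}. In the example given there, the optimal tail probability at a suitable threshold is at most $\beta$, while every TERM solution has tail probability greater than $\alpha$. So Approximation~1 of \citet{li}, which compares these two probabilities at the same threshold, can be off by nearly $1$. Theorem~\ref{thm:path} gives the exact increase of the threshold that restores a guarantee.

\section{Related Approaches}\label{sec:related}

\paragraph{Other bounds on VaR.}
\citet{pinelis} interpolates between VaR, CVaR, and the Chernoff quantile bound with truncated power moments, and \citet{cz} approach VaR with sigmoidal majorants. These bounds require expectations that finitely many tilted losses do not determine. The distinction matters in planning, where entropic risks obey a dynamic programming recursion. In that setting, \citet{marthe} optimize VaR by selecting the best policy along the path of entropic optima.

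\paragraph{Quantiles from moments.}
\citet{gan} estimate quantiles from $m$ power moments, with an average error bound of order $1/m$ that depends on the support and on a density bound. On the half-line, \citet{crz} show that even all power moments together do not determine a quantile up to any factor. Theorem~\ref{thm:main} needs no support or density assumption, because the moments are taken at a negative tilt.

\paragraph{Techniques.}
The duality in Lemma~\ref{lem:dual} is classical \citep{isii}, as is the counting of contact points in the proof of Theorem~\ref{thm:merge} \citep{ks}. The new step there is the variation of the exponents. An analogous coalescence of optimal real poles occurs in rational approximation of $e^{-y}$ \citep{borwein}. Lemma~\ref{lem:filter} combines the Kaiser window \citep{kaiser} with Laguerre expansions, and Lemma~\ref{lem:jensen} is an inequality of Bernstein--Walsh type. The exponent behind part (ii) agrees with the one for polynomials on a bounded interval centered at the jump \citep{ey}.

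\section{Discussion and Conclusion}\label{sec:conc}

We have identified the best upper bound on VaR from $m$ tilted losses, and determined its worst-case accuracy. The results concern the information contained in exact tilted data. They do not address numerical conditioning, or the cost of minimizing the non-convex objective $\TiVaR^{(m)}$ over $\theta$. When $m$ is proportional to $\log(1/\delta)$, or grows more slowly but is unbounded, we have determined $K_m-1$ only up to a constant factor.

\appendix

\section{Optimality of One Repeated Tilt (Proofs)}\label{app:merge}

\paragraph{Proof of \eqref{eq:merge}.}
Let $[a,b]=[\min T,\max T]$, and let $\mathcal F$ be the union of the spaces $\cE(S)$ over multisets $S\subset[a,b]$ of size $m$. Since the constant $1$ is always a majorant, it suffices to consider a $\gamma$-majorant $\varphi^0\in\cE(T)$ with $\E\varphi^0<1$. Put $\mu=P+\varepsilon e^{-y^2}dy$ on $[0,\infty)$, with $\varepsilon>0$ so small that $\int\varphi^0d\mu<1$. Take $M>\gamma$ so large that $\mu[0,M]>1$.

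\emph{Step 1: a minimizer exists.}
The elements of $\cE(S)$ are the solutions of $D\prod_{s\in S}(D-s)\varphi=0$, where $D=d/dy$. They depend continuously, locally uniformly in $y$, on $S$ and on their Cauchy data at $0$. The quantity $\int_0^1|\varphi|$ has a positive minimum over $S\in[a,b]^m$ and Cauchy data of norm one. Therefore a sequence in $\mathcal F$ that is bounded in $L^1[0,1]$ has a subsequence along which the multisets converge and the functions converge locally uniformly.

It follows that $\int_{[0,M]}\varphi\,d\mu$ attains its minimum over the functions $\varphi\in\mathcal F$ with $\varphi\ge\one_{[\gamma,M]}$ on $[0,M]$. Let $\varphi$ be a minimizer. Its value is less than $\mu[0,M]$, so it is not constant. Write $\varphi'=\sum_tp_t(y)e^{ty}$ with nonzero polynomials $p_t$. Let $S$ contain each such $t$ with multiplicity $\deg p_t+1$, and put $n=|S|\le m$. Suppose, for a contradiction, that $a':=\min S<b':=\max S$.

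\emph{Step 2: contact points.}
Let
\[
Z_0=\{y\in[0,\gamma):\varphi(y)=0\},\qquad Z_1=\{y\in[\gamma,M]:\varphi(y)=1\}.
\]
Both sets are finite. Both are nonempty, since otherwise $\varphi-\eta(1-\varphi)$ or $(1-\eta)\varphi$, respectively, would be feasible and better for small $\eta>0$.

Choose $y_*\in(\max Z_0,\gamma)$ with $\varphi'(y_*)>0$. Let $n_0$ and $n_1$ count the zeros of $\varphi'$ in $(-\infty,y_*)$ and $(y_*,\infty)$, with multiplicity. By (Z), $n_0+n_1\le n-1$.

Give a contact point weight $1$ if it is $0$ or $M$, and weight $2$ otherwise. Let $w_0,w_1$ be the total weights of $Z_0,Z_1$. The derivative $\varphi'$ vanishes at every contact point other than $0,\gamma,M$. So $\varphi$ has at least $w_0$ zeros in $[0,y_*)$, and $\varphi-1$ has at least $w_1-1$ zeros in $[\gamma,M]$. Rolle's theorem gives
\[
w_0\le n_0+1,\qquad w_1\le n_1+2.
\]
Give the extra points $-1$ and $M+1$ the weights $n_0+1-w_0$ and $n_1+2-w_1$. The total weight is now $k=n_0+n_1+3\le n+2$.

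\emph{Step 3: a descent direction.}
Choose $S'\subset S\uplus\{a',b'\}$ of size $k$. As $\dim\cE(S')=k+1$, some nonzero $\chi\in\cE(S')$ vanishes at each weighted point to the order of its weight. By (Z), these are all the zeros of $\chi$, and their orders are exact. By Rolle's theorem and (Z), all zeros of $\chi'$ lie in their convex hull.

The zeros of $\chi$ in $(0,M)$ are double. We may therefore assume that $\chi\le0$ on $[0,M]$, and then $\chi(y_*)<0$. Near $-\infty$, the sign of $\chi$ is $(-1)^{n_0}$. Since $\chi$ is monotone up to its first zero, the sign of $\chi'$ there is $-(-1)^{n_0}$. Similarly, near $+\infty$ both $\chi$ and $\chi'$ have sign $-(-1)^{n_1}$. The signs of $\varphi'$ at the two ends are $(-1)^{n_0}$ and $(-1)^{n_1}$. Hence $\chi'/\varphi'<0$ near both ends, and the finite limits
\[
u:=\lim_{y\to-\infty}\frac{\chi'(y)}{y\varphi'(y)},\qquad
v:=-\lim_{y\to+\infty}\frac{\chi'(y)}{y\varphi'(y)}
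\]
are nonnegative. Comparing the highest-degree terms at the exponents $a'$ and $b'$ gives
\[
\chi'=u\,y\,p_{a'}e^{a'y}-v\,y\,p_{b'}e^{b'y}+\sum_tq_te^{ty},\qquad\deg q_t\le\deg p_t .
\]

\emph{Step 4: moving the exponents inward.}
Put $a'_\eta=a'+\eta u$, $b'_\eta=b'-\eta v$, and $t_\eta=t$ for the other exponents. Define $\varphi_\eta$ by
\[
\varphi_\eta'=\sum_t(p_t+\eta q_t)e^{t_\eta y},\qquad\varphi_\eta(0)=\varphi(0)+\eta\chi(0).
\]
For small $\eta>0$ we have $\varphi_\eta\in\mathcal F$, and $\varphi_\eta=\varphi+\eta\chi+O(\eta^2)$ uniformly on $[0,M]$.

Choose $c>0$ with $\int_{[0,M]}(\chi+c)\,d\mu<0$. On a neighborhood of $Z_0\cup Z_1$ we have $\chi+c\ge c/2$. On the rest of $[0,M]$, the slack $\varphi-\one_{[\gamma,M]}$ is bounded away from zero. So for small $\eta$, the function $\varphi_\eta+\eta c$ is feasible and better than $\varphi$. This contradiction shows that $\varphi\in\cE(\tau^{[m]})$ for some $\tau\in[a,b]$.

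\emph{Step 5: the limit.}
Let $M\to\infty$. By Step 1, a subsequence of these minimizers converges locally uniformly to a $\gamma$-majorant $\varphi_\infty\in\cE(\tau^{[m]})$ with $\tau\in[a,b]$. By Fatou's lemma, $\E\varphi_\infty\le\int\varphi^0d\mu$. Letting $\varepsilon\to0$ completes the proof. \qed

\begin{lemma}[Duality]\label{lem:dual}
If $\cE(T)\subset L^1(P)$, then $U_T(\gamma)$ is the supremum of $Q[\gamma,\infty)$ over the laws $Q$ with the same tilted data at $T$ as $P$.
\end{lemma}

\begin{proof}
Clearly $U_T(\gamma)$ is at least the supremum. The possible data form a convex subset of $\R^m$, on which the supremum is a bounded concave function. If the data of $P$ are an interior point, this function has a supporting affine function there. Evaluating it at point masses gives a majorant whose mean equals the supremum.

Otherwise, a supporting hyperplane gives a nonzero $g\in\cE(T)$ with $g\ge0$ on $[0,\infty)$ and $\E g=0$. Then $P$ is carried by the finite set $Z$ of zeros of $g$ in $[0,\infty)$. Let $S$ be minimal with $g\in\cV(S)$, so that $\cV(S)\subset\cE(T)$. Given $\varepsilon>0$, (Z) provides $w\in\cV(S)$ with $1+w=\one_{[\gamma,\infty)}+\varepsilon$ on $Z$. By minimality of $S$, $w=O(g)$ at $+\infty$. Hence $1+w+\Lambda g$ is a majorant for large $\Lambda$, and its mean is $P[\gamma,\infty)+\varepsilon$.
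\end{proof}

\paragraph{Proof of \eqref{eq:info}.}
If $0<\gamma<\TiVaR^{(m)}_\alpha(P)$, then $U_T(\gamma)\ge U_m(\gamma)>\alpha$ by \eqref{eq:merge}. Lemma~\ref{lem:dual} gives a law $Q$ with the same data and $Q[\gamma,\infty)>\alpha$. Thus $\VaR_\alpha(Q)\ge\gamma$. \qed

\section{Accuracy of Higher-Order TiVaR (Proofs)}\label{app:rate}

This appendix proves Theorem~\ref{thm:main}. We write
\[
\beta=\alpha-\delta,\qquad L=\log(1/\delta),\qquad\rho=L/m,
\]
so that part (i) reads $K_m-1\asymp\rho e^\rho$. The Chebyshev polynomial of degree $m$ is denoted by $\mathsf T_m$.

\subsection{Upper Bounds}

Suppose that some $\varphi\in\cE(t^{[m]})$ satisfies
\begin{equation}\label{eq:sand}
\one_{[K,\infty)}\le\varphi\le\one_{(1,\infty)}+\delta\quad\text{on }[0,\infty).
\end{equation}
Then $\E\varphi\le\alpha$ whenever $P(Y>1)\le\beta$, and so $K_m\le K$.

\begin{lemma}[Approximating a smoothed step]\label{lem:filter}
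Let $0<\eta<1/4$, $0<h\le\eta^2$, and $\lambda=(1-\eta)m$. There are a function $G$ with $\one_{[0,1-h]}\le G\le\one_{[0,1+h)}$ on $[0,\infty)$ and a real polynomial $q$ of degree less than $m$ such that
\[
\sup_{y\ge0}|G(y)-q(y)e^{-\lambda y}|\le9\eta^{-2}e^{-(1-4\eta)mh}.
\]
\end{lemma}

\begin{proof}
Put $c=\lambda h$. If $c<1$, the right side exceeds $1$ and $q=0$ works. Assume $c\ge1$.

Let $W(\zeta)=\sinh\sqrt\zeta/\sqrt\zeta$. This function is entire, and $|W(\zeta)|\le e^{\sqrt{|\zeta|}}$. Let $V$ have density proportional to the Kaiser window $I_0(c\sqrt{1-v^2/h^2})$ on $[-h,h]$, where $I_0$ is the modified Bessel function. Its transform is $\E e^{sV}=W(c^2+h^2s^2)/W(c^2)$ \citep{kaiser}. Take $G(y)=\Pr(1+V>y)$. Laplace inversion gives
\[
W(c^2)\,G(y)=\frac1{2\pi i}\int_{\operatorname{Re}z=1}e^{\lambda z(1-y)}\,W\big(c^2(1+z^2)\big)\,\frac{dz}{z}.
\]
The integrand is $O(|z|^{-2})$ at infinity in the strip $0\le\operatorname{Re}z\le1$. We move the contour to the two rays $\{iu:|u|\ge1\}$ joined by the two segments $z=\tau\pm i(1-\tau)$, $0\le\tau\le1$. The pole at $0$ is not crossed.

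The rays contribute at most $\frac1\pi\int_1^\infty\frac{du}{cu\sqrt{u^2-1}}=\frac1{2c}\le\frac12$. On the segments, $|dz/z|\le2\,d\tau$ and $|1+z^2|\le4\tau$. The inequality of arithmetic and geometric means and $h\le\eta^2$ then give
\[
|W(c^2(1+z^2))|\le e^{2mh\sqrt\tau}\le e^{\eta m\tau/2+2\eta mh}.
\]
For $y\ge0$, the parts with $\tau\le1/m$ therefore contribute at most $\frac{2e}{\pi}e^{2\eta mh}$.

On the remaining parts, we use the generating function of the Laguerre polynomials $L_k$:
\[
e^{-\lambda zy}=(1-w)\sum_{k\ge0}w^k\,e^{-\lambda y}L_k(2\lambda y),\qquad w=\frac{z-1}{z+1}.
\]
Here $|w|\le1-\tau$ and $|1-w|\le\sqrt2$. Also, $|e^{-u/2}L_k(u)|\le1$ for $u\ge0$ \citep[(7.21.3)]{szego}. Keeping only the terms $k<m$ causes an error of at most $\sqrt2e^{-m\tau}/\tau$. Since $|e^{\lambda z}|=e^{(1-\eta)m\tau}$, the integrated error is at most
\[
\frac{2\sqrt2}{\pi}e^{2\eta mh}\int_{1/m}^1e^{-\eta m\tau/2}\frac{d\tau}{\tau}\le\frac2\eta e^{2\eta mh}.
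\]
The real part of the integral of the retained terms has the form $W(c^2)q(y)e^{-\lambda y}$ with $\deg q<m$. The three errors sum to at most $3\eta^{-1}e^{2\eta mh}$. Finally, $1/W(c^2)\le3ce^{-c}\le3\eta^{-1}e^{-(1-2\eta)mh}$.
\end{proof}

\paragraph{Upper bound in (ii).}
Set
\[
h=\frac{\log(18\eta^{-2}/\delta)}{(1-4\eta)m}.
\]
If $h\le\eta^2$, the error in Lemma~\ref{lem:filter} is $\delta/2$. Then $\varphi=1+\delta/2-qe^{-\lambda y}$ lies between $1-G$ and $1-G+\delta$. After rescaling $y$, it satisfies \eqref{eq:sand}, and we obtain
\begin{equation}\label{eq:uph}
K_m\le\frac{1+h}{1-h}.
\end{equation}
In the regime of (ii) we have $h\to0$ for each fixed $\eta$. Letting $\eta\to0$ afterward gives $K_m-1\le(2+o(1))\rho$.

\paragraph{Upper bound in (i).}
With $\eta=1/8$, \eqref{eq:uph} gives $K_m-1\le C\rho$ whenever $\rho$ is below an absolute constant. For the other values of $\rho$, let $\Gamma$ have the Gamma$(m,1)$ distribution, and put
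\[
\varphi_0(y)=\Pr(\Gamma\le\lambda y),\qquad\lambda=\frac me\Big(\frac\delta2\Big)^{1/m},\qquad
K=\frac{2}{\lambda}\Big(m\log2+\log\frac2\delta\Big).
\]
Then $\varphi_0(1)\le\lambda^m/m!\le\delta/2$ and $1-\varphi_0(K)\le2^me^{-\lambda K/2}\le\delta/2$. So $\varphi_0/\varphi_0(K)$ satisfies \eqref{eq:sand}. This gives $K_m\le4e\,(1+2\rho)e^\rho$, which is $O(\rho e^\rho)$ in this range.

\paragraph{Upper bound in (iii).}
The polynomial $\pi_m(y)=2\cdot4^{-m}(1+\mathsf T_m(2y-1))$ is monic. It takes values in $[0,4^{1-m}]$ on $[0,1]$ and increases on $[1,\infty)$. Fix $\eta\in(0,1)$, and put $\lambda=(1-\eta)\delta^{1/m}/A_m$, $K=(1+\eta)L/\lambda$, and
\[
\varphi_0(y)=\frac{\lambda^m}{m!}\Big(\lambda\int_0^1|\pi_m'|+\pi_m(0)+\int_0^y\pi_m'(u)e^{-\lambda u}du\Big).
\]
On $[0,1]$ we have $0\le\varphi_0\le((1-\eta)^m+o(1))\delta/(1-\alpha)$. On $[1,\infty)$ the function $\varphi_0$ increases to $1+O(\lambda)$, and
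\[
\varphi_0(\infty)-\varphi_0(K)=O(L^{m-1}\delta^{1+\eta})=o(\delta).
\]
Thus $\varphi_0/\varphi_0(K)$ is a $K$-majorant. If $P(Y>1)\le\beta$, its mean is at most $\beta+((1-\eta)^m+o(1))\delta\le\alpha$. Hence $K_m\le K$ for small $\delta$, and we let $\eta\to0$.

\subsection{Lower Bound for Many Tilts}

The measure in the next lemma has its mean at the evaluation point. This makes the inequality independent of the tilt.

\begin{lemma}\label{lem:jensen}
Let $|\xi|<h\le1/4$, $E=\{v\in\R:h\le|v|\le1\}$, and $D(v)=(h^2-v^2)(1-v^2)$. Then
\[
\omega(dv)=\frac{\sqrt{D(\xi)}}{\pi\,|v-\xi|\sqrt{-D(v)}}\,dv
\]
is a probability measure on $E$. Every function $\Delta(v)=q(v)e^{tv}$ with $\deg q\le m$ and $t\in\R$ satisfies
\[
\log|\Delta(\xi)|\le\int\log|\Delta|\,d\omega+\frac{mh}{(1-h)^2}.
\]
\end{lemma}

\begin{proof}
Let $r$ be the branch of $\sqrt D$ on $\mathbb C\setminus E$ with $r(z)\sim z^2$ at infinity. It is negative on $(-h,h)$. The function
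\[
\frac1{z-\xi}\Big(1-\frac{r(\xi)}{r(z)}\Big)=\frac1z+\frac\xi{z^2}+O(z^{-3})
\]
is analytic off $E$. Its jump across $E$ identifies it with $\int\frac{\omega(dv)}{z-v}$. So $\omega$ has mass $1$ and mean $\xi$.

Let $u(z)=\log|z-\xi|-\int\log|z-v|\,\omega(dv)$. It is continuous away from $\xi$, subharmonic off $E$ (including at infinity), and zero at infinity. Off $E\cup\{\xi\}$ it is the real part of a primitive of $r(\xi)/((z-\xi)r(z))$. The boundary values of this last function on $E$ are imaginary, so $u$ is constant on each interval of $E$. The maximum principle and $|r(\xi)|\le h$ give
\[
u\le\max\{u(1),u(-1)\}\le\int_1^\infty\frac{h\,dv}{(v-h)\sqrt{(v^2-h^2)(v^2-1)}}\le\frac{h}{(1-h)^2},
\]
where we used $\int_1^\infty v^{-2}(v^2-1)^{-1/2}dv=1$. Now sum over the complex roots of $q$. The factor $e^{tv}$ contributes $t\xi$ to both sides of the claim.
\end{proof}

In the rest of this subsection, $C$ depends only on $\alpha$, and $\delta$ is small enough that $L\ge4$. Let $0<h\le1/4$, $s=h/L$, and $g=h-2s\ge h/2$. We use the coordinate $v=y-1$.

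Let $P$ put mass $1-\beta$ on $[-1,-g]$ and mass $\beta$ on $[g,2]$, with density proportional to $v^{-2}$ on each interval. Then $\VaR_\beta\le1-g$. On its support, $P$ dominates $\nu/C$, where $\nu(dv)=hv^{-2}dv$.

Suppose that $U_m(1+g)\le\alpha$. Then some majorant $\varphi\in\cE(t^{[m]})$ has excess $\psi=\varphi-\one_{\{v\ge g\}}\ge0$ with $\E\psi\le2\delta$. The difference $\Delta(v)=\varphi(v+s)-\varphi(v)$ has the form required in Lemma~\ref{lem:jensen}, also when $t=0$.

\emph{The difference is large somewhere in the gap.}
Since $\nu[-g-s,-g]\ge1/L$, some $v_0$ in this interval has $\varphi(v_0)\le CL\delta\le1/2$. At most $2L$ steps of length $s$ lead from $v_0$ to $[g,\infty)$, where $\varphi\ge1$. Hence $\Delta(\xi)\ge1/(4L)$ for some $\xi$ with $|\xi|\le h-s$.

\emph{The difference is small on $E$.}
For $v\in E$, the points $v$ and $v+s$ lie in the same interval of the support, and $|v+s|\le2|v|$. So $|\Delta(v)|\le\psi(v)+\psi(v+s)$ and $\int_E|\Delta|\,d\nu\le C\delta$. Also $|v-\xi|\ge|v|/L$, which gives
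\[
\frac{d\omega}{d\nu}\le\frac{L}{\pi\sqrt{(1-h^2/v^2)(1-v^2)}},\qquad
\int_E\Big(\frac{d\omega}{d\nu}\Big)^{3/2}d\nu\le CL^{3/2}.
\]
For the last bound, split at $|v|=1/2$ and substitute $u=h/v$ in the inner part. The inequalities of Jensen and H\"older now yield
\[
\exp\int\log|\Delta|\,d\omega\le\Big(\int|\Delta|^{1/3}d\omega\Big)^3
\le\int_E|\Delta|\,d\nu\ \Big(\int_E\Big(\frac{d\omega}{d\nu}\Big)^{3/2}d\nu\Big)^2\le CL^3\delta .
\]
By Lemma~\ref{lem:jensen}, it follows that $mh/(1-h)^2\ge L-4\log L-C$.

Now fix $\eta\in(0,1)$, and let $\delta$ be small in terms of $\alpha$ and $\eta$. If $h/(1-h)^2\le(1-\eta)\rho$, the last inequality fails. Therefore $U_m(1+g)>\alpha$, and
\[
K_m\ge\frac{1+g}{1-g}\ge1+2h\Big(1-\frac2L\Big).
\]
When $\rho\to0$, we may take $h=(1-\eta-o(1))\rho$. This proves the lower bound in (ii). Taking instead $\eta=1/2$ and $h=\min\{\rho,1\}/4$ gives
\begin{equation}\label{eq:lowsmall}
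K_m-1\ge\tfrac14\min\{\rho,1\}\qquad\text{for all }m.
\end{equation}

\subsection{Lower Bound for Few Tilts}

We use the Remez inequality \citep{be} in the following form. If $p$ has degree at most $n$ and $A$ is a subset of positive measure of an interval $I$, then $\max_I|p|\le(4|I|/|A|)^n\sup_A|p|$.

Fix $\eta\in(0,1)$ and a probability measure $\sigma$ on $[0,1]$. Constants now depend only on $\alpha$ and $\eta$, and $\delta$ is small in terms of these. For any $K>\max\{K_m,2\}$, put $I=[0,1]$, $J=[K,(1+\eta)K]$, and
\[
P=(1-\beta)\big((1-\eta)\sigma+\eta\,\mathrm{Unif}(I)\big)+\beta\,\mathrm{Unif}(J).
\]
Since $K>K_m$, we have $U_m(K)\le\alpha$. So there is a $K$-majorant $\varphi$ with $\varphi'=p(y)e^{-\lambda y}$, where $\deg p<m$ and $\lambda\in\R$, whose excess $\psi=\varphi-\one_{[K,\infty)}$ satisfies $\E\psi\le(1+\eta)\delta$.

By Markov's inequality, $\psi\le C\delta$ on at least half of $I$ and half of $J$. On each interval, $\psi$ has at most $m$ monotone pieces, so the integral of $|\varphi'|$ over this sublevel set is at most $Cm\delta$. A second use of Markov's inequality gives closed sets $A\subset I$ and $B\subset J$, each filling at least a quarter of its interval, such that
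\[
\varphi\le C\delta\ \text{ and }\ |\varphi'|\le Cm\delta\ \text{ on }A,\qquad|\varphi'|\le Cm\delta/K\ \text{ on }B.
\]
Let $y_0=\max A$. Since $\varphi(K)\ge1$, we have $\int_{y_0}^K|\varphi'|\ge1/2$.

The Remez inequality for $B\subset[0,2K]$ gives $|\varphi'|\le C^m(\delta/K)e^{(1+\eta)K\lambda_+}$ on $[0,K]$. Hence
\begin{equation}\label{eq:right}
(1+\eta)K\lambda_+\ge L-Cm .
\end{equation}
If $\rho$ exceeds a large constant, then $\lambda>0$ and $K\lambda\ge L/4$.

The Remez inequality for $A\subset[0,1+u]$ then gives $|\varphi'(y_0+u)|\le C^m\delta(1+u)^{m-1}e^{-\lambda u}$ for $u\ge0$. Integrating, and enlarging $C$ at each step,
\[
\frac12\le C^m\delta\Big(\frac1\lambda+\frac{(m-1)!}{\lambda^m}\Big)\le C^m\delta\max\{1,m/\lambda\}^m .
\]
For large $\rho$ this forces
\begin{equation}\label{eq:left}
\lambda\le Cm\,e^{-\rho}.
\end{equation}

\paragraph{Lower bound in (i).}
Take $\eta=1/2$. By \eqref{eq:right} and \eqref{eq:left}, $\max\{K_m,2\}\ge c\rho e^\rho$ for $\rho\ge\rho_0(\alpha)$. After enlarging $\rho_0$, this gives $K_m-1\ge c\rho e^\rho/2$. For $\rho\le\rho_0$, use \eqref{eq:lowsmall}.

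\paragraph{Lower bound in (iii).}
Fix $m$. By \eqref{eq:left}, $\lambda\to0$. By the Remez inequality, $\varphi(0)$ and all coefficients of $p$ are $O(\delta)$. Let $a$ be the coefficient of $y^{m-1}$ in $p$. Then
\[
1\le\varphi(\infty)=a\,(m-1)!\,\lambda^{-m}+O(\delta\lambda^{1-m}),
\qquad\text{so}\qquad\frac am\ge\frac{\lambda^m}{m!}-o(\delta).
\]
On $[0,1]$, the function $\varphi$ differs by $o(\delta)$ from the polynomial $\varphi(0)+\int_0^yp$, whose coefficient of $y^m$ is $a/m$.

We now choose $\sigma$. Give the nodes $(1+\cos(j\pi/m))/2$, $0\le j\le m$, the weights $2/m$, halved for $j=0$ and $j=m$. Let $\sigma$ and $\sigma'$ be the parts with $j$ even and $j$ odd. Both are probability measures. By discrete orthogonality of cosines, $\sigma-\sigma'$ annihilates polynomials of degree less than $m$. It gives $\mathsf T_m(2y-1)$ the value $2$, and hence gives $y^m$ the value $4^{1-m}$. Since $\varphi\ge0$,
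\[
\frac{(1+\eta)\delta}{(1-\beta)(1-\eta)}\ge\int\varphi\,d\sigma\ge\int\varphi\,d(\sigma-\sigma')\ge\frac{4^{1-m}\lambda^m}{m!}-o(\delta).
\]
Thus $\lambda\le\big(\frac{1+\eta}{1-\eta}+o(1)\big)^{1/m}\delta^{1/m}/A_m$. All error terms are uniform in $K$. Inserting this bound in \eqref{eq:right} and letting $\eta\to0$ gives $K_m\ge(A_m-o(1))\delta^{-1/m}L$. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{TERM Solutions (Proofs)}\label{app:path}

\paragraph{Proof of Theorem~\ref{thm:path}.}
The function that defines $\kappa$ diverges at both ends of its interval, so it has a minimizer $s$. This minimizer satisfies
\begin{equation}\label{eq:kappa}
\alpha(1-e^{-s\kappa})=1-(1-\beta)e^{-s}.
\end{equation}
The right side exceeds $1-e^{-s}$, so $\kappa>1$. Concavity gives $1-e^{-s\kappa}\le\kappa(1-e^{-s})$, and hence $\kappa\ge1/\alpha$.

\emph{Upper bounds.}
Let $v>\VaR_\beta(P)$ and $t=-s/v$. Then $\E e^{tY}\ge(1-\beta)e^{-s}$, and \eqref{eq:kappa} gives $b_t(\kappa v)\le\alpha$. Thus $\TiVaR_\alpha\le\kappa v$, and also $K_1\le\kappa$. The quantity $b_t$ increases with $R(t)$. So if $P=P_\theta$, the same bound holds for $P_{\breve\theta(t)}$, and $\VaR_\alpha(P_{\breve\theta(t)})\le\kappa v$.

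\emph{Sharpness.}
Fix $1<K<\kappa$. By the definition of $\kappa$, the function
\[
d(s)=1-(1-\beta)e^{-s}-\alpha(1-e^{-sK})
\]
is positive on the compact interval $[0,\infty]$. Choose rationals $\alpha'\in(\alpha,1)$ and $\beta'\in(0,\beta]$ so close to $\alpha$ and $\beta$ that the corresponding function $\tilde d$ satisfies $\tilde d\ge e^{-H}$ for some $H>0$.

For $\theta\in[0,1]$ and large $M$, take a dataset with three groups:
\[
\begin{array}{c|ccc}
\text{fraction}&1-\alpha'&\alpha'-\beta'&\beta'\\\hline
\text{loss}&\theta&(1-\theta)K+\theta&(1-\theta)K+\theta M
\end{array}
\]
The smallest possible loss is $0$. We have $\VaR_\beta(P_1)\le1$ and $\VaR_\alpha(P_0)=K$. We claim that $\theta=0$ is the unique TERM solution for every $t\in\R$.

For $t\ge0$, the function $R(t;\cdot)$ is convex. Its derivative at $0$ is a positive multiple of
\[
1-\alpha'+e^{tK}\big[(\alpha'-\beta')(1-K)+\beta'(M-K)\big],
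\]
which is positive once $\beta'(M-K)>K$.

For $t=-s<0$, TERM maximizes the convex function $\theta\mapsto\E_{P_\theta}e^{-sY}$, so it suffices to compare the endpoints. Their difference is
\[
\E_{P_0}e^{-sY}-\E_{P_1}e^{-sY}=\tilde d(s)-\beta'e^{-sM}.
\]
This is positive for $s\ge H/M$. For $0<s<H/M$ it is at least
\[
\beta'(1-e^{-sM})-sK\ge s\Big(\beta'M\,\frac{1-e^{-H}}{H}-K\Big),
\]
which is positive for large $M$. The claim follows, so every TERM solution has $\VaR_\alpha=K$.

Finally, $R(t;1)\ge R(t;0)$ for all $t$. By Lemma~\ref{lem:order}, $U_1(K)$ under $P_1$ is at least its value under $P_0$, which is at least $\alpha'>\alpha$. Hence $\TiVaR_\alpha(P_1)\ge\TiVaR^{(1)}_\alpha(P_1)\ge K$. Letting $K\uparrow\kappa$ completes the proof. \qed

\end{document}
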